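# Sparse Approximation of Arbitrary Signals in Incoherent Tight Frames

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Redundant dictionaries are used in the expectation that additional atoms give better sparse approximations. This is known to be true for random and for specially constructed dictionaries. The usual coherence guarantees for a given dictionary and an arbitrary signal stop at about $\sqrt N$ atoms in dimension $N$. We show that tightness and incoherence alone are enough for redundancy to pay off when the number of atoms is proportional to $N$. Consider any equal norm tight frame of $\kappa N$ atoms in $\mathbb R^N$, with $\kappa$ large and coherence below a suitable negative power of $\log\kappa$. For fixed $t>0$, a randomised polynomial time algorithm approximates every signal to relative error $\kappa^{-t}$ with a number of atoms arbitrarily close to $(1-e^{-t})N$. This is within a factor 1.3 of the number that most signals require in the best dictionary of the same size, even with exhaustive search. We then treat equal norm tight frames with any redundancy $\kappa\ge3/2$ and coherence at most $N^{-b}$. For large $N$, every signal is approximated by fewer than $N$ atoms to relative error $\exp(-cb^2\log^2N)$. Every such frame also contains a sub-dictionary of fewer than $N$ atoms whose least singular value is this small. The algorithms do not have the low cost of Matching Pursuit, and the constants are not practical.

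*Math Subject Classifications.* 41A46, 42C15, 65D15, 68W20.

*Keywords and Phrases.* Sparse Approximations, Tight Frames, Coherence, Randomised Pursuit, Subset Selection.

## 1. Introduction

Let $\Phi$ be a real $N\times K$ matrix, the dictionary, whose columns $\phi_j$ are called atoms. Given a signal $\mathbf x$, we look for a vector $\mathbf y$ with few non-zero entries such that $\Phi\mathbf y$ is close to $\mathbf x$. In source coding, the signal need not have been generated from a few atoms. One would then like to know what a redundant dictionary offers for an arbitrary signal, and how much of this a tractable algorithm can deliver.

Blumensath and Davies [1] analysed iterative hard thresholding for this problem. Their iterations never increase the cost function, but they reach only local minima, whose quality depends on the starting point. Their version with a fixed threshold controls the error but not the sparsity. Their version with fixed sparsity has an error bound that requires small cumulative coherence. Their experiments, on the other hand, use up to $M=N$ atoms, far outside the range of that bound.

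In this paper we control error and sparsity together for $M$ proportional to $N$. The results hold for every signal and every sufficiently incoherent equal norm tight frame.

### 1.1 Useful Dictionary Properties

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural.

**Definition 1 (Tight frame).** We call $\Phi$ a tight frame if $\Phi\Phi^T=I$. Its redundancy is $\kappa=K/N$. It is an equal norm tight frame if also $\|\phi_j\|^2=1/\kappa$ for all $j$.

The Gram matrix of a tight frame is an orthogonal projection. Projecting the atoms onto a subspace gives a tight frame for that subspace.

**Definition 2 (Coherence).**
$$\mu=\max_{i\ne j}\frac{|\langle\phi_i,\phi_j\rangle|}{\|\phi_i\|\|\phi_j\|}.$$

In an equal norm tight frame, $\sum_{j\ne i}\langle\phi_i,\phi_j\rangle^2=\kappa^{-1}(1-\kappa^{-1})$. Therefore
$$\mu^2N\ge1-1/\kappa. \tag{1.1}$$

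Coherence can be destroyed by a projection. We therefore work with the following averaged property, in which zero atoms are omitted.

**Definition 3 (Diffuse frame).** Let $L\ge1$. A tight frame in $\mathbb R^n$ is $(L,\theta)$-diffuse if
$$\sum_{i,j}w_iw_j\frac{\langle\phi_i,\phi_j\rangle^4}{\|\phi_i\|^2\|\phi_j\|^2}\le\theta n \tag{1.2}$$
for all weights $0\le w_j\le2L$ with $\|\sum_jw_j\phi_j\phi_j^T\|_F^2\le4n$.

**Lemma 1.** *For every $L\ge1$, an equal norm tight frame is $(L,\,4\mu^2+4L/\kappa)$-diffuse.*

*Proof.* Put $S=\sum_jw_j\phi_j\phi_j^T$. The terms with $i\ne j$ contribute at most $\mu^2\|S\|_F^2\le4\mu^2N$. The others contribute at most $(2L/\kappa)\operatorname{tr}S$, and $\operatorname{tr}S\le\sqrt N\|S\|_F\le2N$. □

### 1.2 Problem Formulation

We study the $M$-sparse problem
$$\min_{\mathbf y}\|\mathbf x-\Phi\mathbf y\|\quad\text{subject to}\quad\|\mathbf y\|_0\le M, \tag{1.3}$$
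and write $\eta=1-M/N$. The problem is NP-hard in general [2].

For incoherent dictionaries, greedy algorithms come within a controlled factor of the optimum when $M$ is at most of order $1/\mu$ [3], [4]. By (1.1), this range ends at order $\sqrt N$ once $\kappa\ge3/2$. It can be extended for signals built from randomly chosen atoms [5].

For arbitrary signals in a tight frame, the exponential convergence of Matching Pursuit [6] gives the relative error $(1-1/N)^{M/2}$. This bound does not depend on $K$. Incoherence does not improve its one-step constant either. If $\Phi$ is a union of mutually unbiased bases and $\mathbf x$ belongs to a further such basis, then every atom has normalised correlation exactly $N^{-1/2}$ with $\mathbf x$.

Volume arguments limit what any dictionary can achieve [7], [8], [9]. For fixed $\eta$ and large $\kappa$, most signals have relative error at least $\kappa^{-(1-\eta)/\eta-o(1)}$. Mulayoff and Michaeli [9] also give upper bounds, using dictionaries built for the purpose.

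The closest positive results concern Gaussian dictionaries. Venkataramanan, Sarkar and Tatikonda [10] show that a greedy encoder attains the Gaussian rate-distortion function. Nakanishi-Ohno, Obuchi, Okada and Kabashima [11] study (1.3) at proportional sparsity by the replica method and by simulation. They find that the optimal error falls polynomially with the redundancy. Both analyses rely on the randomness of the atoms.

We prove polynomial decay, with exponent arbitrarily close to $\log(1/\eta)$, without any randomness in the dictionary or the signal.

### 1.3 Paper Overview

Section 2 deals with equal norm tight frames of large redundancy.

- We derive a randomised pursuit whose own sampling noise creates the large correlations that a greedy method needs.
- We show that the pursuit retains its rate after projection onto any subspace that is not too small.
- For every $\beta\in(0,1)$ we obtain the relative error $(\log\kappa)^C\kappa^{-(1-\beta)\log(1/\eta)}$. This requires $\mu\le(\log\kappa)^{-C}$ and a lower bound on $\eta$ (Theorem 1).

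Section 3 deals with equal norm tight frames of any redundancy $\kappa\ge3/2$.

- For small $\eta\ge\mu^c$ we obtain the relative error $\exp(-c\log^2(1/\eta))$ (Theorem 2).
- Under the same conditions, some $(1-\eta)N+1$ or fewer atoms are linearly dependent to this accuracy (Theorem 3).

Section 4 shows that the first algorithm is within a factor 1.3 of optimal in the number of atoms (Theorem 4). It also shows that a logarithmic coherence condition is necessary.

Two ideas are borrowed. Sparsifying a convex combination by sampling is Maurey's method [12]. Updating a measure by random linear tilts while controlling its second moments is Eldan's stochastic localisation [13], see also [14]. Here the sampling error itself drives the tilts, and tensor moments make the analysis valid in every large subspace.

Sections 2 and 3 each open with a digest. The longer proofs are in the appendices. Running times count exact real arithmetic operations, comparisons, square roots and draws from finite distributions.

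## 2. An algorithm for dictionaries of large redundancy

### 2.1 Digest: the Randomised Pursuit

The algorithm works in rounds. Each round operates in the orthogonal complement of all atoms chosen so far, whose dimension we call $D$.

A round begins with a few Matching Pursuit steps, which remove any exceptionally large correlation. It then draws atoms from a distribution whose mean is nearly proportional to the current residual, and subtracts them with geometrically decreasing coefficients. The distribution becomes non-uniform as the round proceeds, and the redundancy determines how far this can go. After an initial loss, the residual shrinks by a factor of about $1-(\log\kappa)/D$ per atom. Multiplying these factors from $D=N$ down to $D=\eta N$ suggests the following result.

**Theorem 1.** *For every $\beta\in(0,1)$ there are positive constants $C,c,\kappa_0$ with the following property. Let $\Phi$ be an equal norm tight frame in $\mathbb R^N$, let $0\le M<N$, and assume that*
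$$\kappa\ge\kappa_0,\qquad\mu\le(\log\kappa)^{-C},\qquad\eta=1-M/N\ge(\mu+1/\kappa)^c.$$
*Then for every $\mathbf x\in\mathbb R^N$ there is a vector $\mathbf y$ with $\|\mathbf y\|_0\le M$ and*
$$\|\mathbf x-\Phi\mathbf y\|\le(\log\kappa)^C\,\kappa^{-(1-\beta)\log(1/\eta)}\,\|\mathbf x\|. \tag{2.1}$$
*A randomised algorithm finds such a vector in expected time polynomial in $K$.*

For fixed $M/N$, the condition on $\eta$ follows from the other two once $\kappa$ is large. The redundancy may be a large constant or may grow with $N$.

### 2.2 Weighted Atoms

We now describe one round. Fix $0<\gamma\le1/20$ and $A\ge1$. Let $\tau$ be sufficiently large in terms of $\gamma$ and $A$, and put
$$L=e^{(1+7\gamma)\tau},\qquad\delta=\tau^{-2A-6}.$$
Let $(\phi_j)$ be an $(L,\theta)$-diffuse tight frame in $\mathbb R^n$. Let $E$ be any subspace whose dimension $D\ge1$ satisfies
$$\theta\le\delta^6(D/n)^5. \tag{2.2}$$
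In this section and in appendices A to C, $I$ is the identity on $E$, and $\lesssim$ hides constants that depend only on $\gamma$.

Let $P_E$ be the orthogonal projection onto $E$. Put $\psi_j=P_E\phi_j$, $B=n/(\delta D)$ and
$$J=\{j:\ \psi_j\ne0,\ \|\phi_j\|^2\le B\|\psi_j\|^2\}.$$
The omitted atoms have little energy in $E$:
$$\sum_{j\notin J}\|\psi_j\|^2\le n/B=\delta D. \tag{2.3}$$
For each signed index $\alpha=(\pm,j)$ with $j\in J$, define
$$v_\alpha=\pm\phi_j/\|\psi_j\|,\qquad u_\alpha=P_Ev_\alpha,\qquad\pi_\alpha=\|\psi_j\|^2/2.$$
Thus $\|u_\alpha\|=1$ and $\|v_\alpha\|^2\le B$. For non-negative weights $\nu=(\nu_\alpha)$ write
$$|\nu|=\sum_\alpha\nu_\alpha,\quad b(\nu)=\sum_\alpha\nu_\alpha u_\alpha,\quad S(\nu)=\sum_\alpha\nu_\alpha v_\alpha v_\alpha^T,\quad T(\nu)=\sum_\alpha\nu_\alpha u_\alpha u_\alpha^T.$$
Note that $T(\nu)=P_ES(\nu)P_E$ and $|\nu|=\operatorname{tr}T(\nu)$. We call $\nu$ *admissible* if
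$$0\le\nu_\alpha\le2L\pi_\alpha\ \text{ for all }\alpha,\qquad\|S(\nu)-S(\pi)\|_F^2\le D/16.$$
In particular, $\pi$ is admissible.

**Lemma 2.** *We have $D\ge\delta^{-2}$ and $\|T(\pi)-I\|_F^2\le\delta D$. If $\nu$ and $\nu'$ are admissible and $\Pi$ is an operator on $E$ with $\|\Pi\|\le1$, then $D/2\le|\nu|\le2D$ and*
$$\sum_{\alpha,\alpha'}\nu_\alpha\nu_{\alpha'}|\langle v_\alpha,v_{\alpha'}\rangle|^3\le2\delta D, \tag{2.4}$$
$$\sum_{\alpha,\alpha'}\nu_\alpha\nu'_{\alpha'}\langle u_\alpha,\Pi u_{\alpha'}\rangle^4\le\delta^2D/B^2. \tag{2.5}$$

The proof is in appendix A. The lemma holds for every subspace satisfying (2.2), so the way in which earlier rounds produced $E$ is irrelevant.

### 2.3 The Sampling Iteration

Suppose that $z_0\in E$ satisfies
$$|\langle\psi_j,z_0\rangle|\le\|\psi_j\|\quad\text{for all }j. \tag{2.6}$$
By tightness, $\|z_0\|^2\le D$. Put
$$\lambda=1-\tau/D,\qquad a=D(1-\lambda^2)\in[\tau,2\tau].$$

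At step $s=0,1,\dots$ we have admissible weights $\bar\nu^s$, which are computed from the earlier draws as described below. Define
$$m_s=\frac{b(\bar\nu^s)}{|\bar\nu^s|},\qquad\Lambda_s=\frac{D\,T(\bar\nu^s)}{|\bar\nu^s|},\qquad\Pi_s=\big(I+\gamma^{-2}(\Lambda_s-I)^2\big)^{-1}.$$
Draw $\alpha_s$ from the distribution $\bar\nu^s/|\bar\nu^s|$, and set
$$\xi_s=-\frac a\lambda\,\Pi_s(u_{\alpha_s}-m_s),\qquad z_{s+1}=\lambda z_s+\xi_s. \tag{2.7}$$
After $k$ steps, the approximation to $z_0$ is $a\sum_{s<k}\lambda^su_{\alpha_s}$. We will see that its residual is close to $\lambda^kz_k$.

The operator $\Pi_s$ damps directions of excessive variance. For each eigenvalue $g\ge0$ of $\Lambda_s$ we have $g/(1+\gamma^{-2}(g-1)^2)^2\le1+\gamma$. Hence $\Pi_s\Lambda_s\Pi_s\preceq(1+\gamma)I$. Writing $\mathbb E_s$ for expectation given $\alpha_0,\dots,\alpha_{s-1}$, we obtain
$$\mathbb E_s\xi_s=0,\qquad\|\xi_s\|\le5\tau,\qquad\mathbb E_s\xi_s\xi_s^T\preceq\sigma^2I, \tag{2.8}$$
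where $\sigma^2=(1+\gamma)a^2/(\lambda^2D)$. Because $D\ge\delta^{-2}$ and $\tau$ is large,
$$\sigma^2\le\frac{5\tau^2}D,\qquad\frac{\sigma^2}{1-\lambda^2}\le2(1+2\gamma)\tau. \tag{2.9}$$

It remains to define $\bar\nu^s$. Fix $s$ and put $c_q=\lambda^{s-1-q}$, so that
$$z_s=\lambda^sz_0+\sum_{q<s}c_q\xi_q. \tag{2.10}$$
We construct weights $\nu_0,\dots,\nu_s$ so that $b(\nu_q)$ follows the partial sums in (2.10). Start with
$$\nu_{0,\alpha}=\pi_\alpha(1+\lambda^s\langle u_\alpha,z_0\rangle).$$
If $\nu_q$ is not admissible, let $\nu_{q+1}=\nu_q$. Otherwise put $t_\alpha=\langle u_\alpha,\xi_q\rangle$, let $[t]=\max(-\gamma,\min(t,\gamma))$, and define
$$Y_q=\sum_\alpha\nu_{q,\alpha}\big|t_\alpha-[t_\alpha]\big|,\qquad\chi_q=\mathbf 1\{Y_q\le1\},\qquad h_\alpha=\chi_q[t_\alpha]-\mathbb E_q\big(\chi_q[t_\alpha]\big).$$
Call $\alpha$ *active* if $\nu_{q,\alpha}\le L\pi_\alpha$, and set
$$\nu_{q+1,\alpha}=\begin{cases}\nu_{q,\alpha}(1+c_qh_\alpha)&\text{if }\alpha\text{ is active},\\ \nu_{q,\alpha}&\text{otherwise.}\end{cases} \tag{2.11}$$
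Finally, let $\bar\nu^s=\nu_s$ if $\nu_s$ is admissible, and $\bar\nu^s=\pi$ otherwise.

Since $|h_\alpha|\le2\gamma$, all these weights lie between $0$ and $2L\pi$. Each conditional expectation is a sum over at most $2K$ possible draws, so the construction takes polynomial time.

### 2.4 Relationship Between the Weights and the Residual

The main estimate says that the sampling distribution has the intended mean and remains nearly isotropic.

**Lemma 3.** *For every $s\ge0$,*
$$\mathbb E\|z_s\|^2\le4\tau D,\qquad\mathbb E\|Dm_s-z_s\|\lesssim\tau\sqrt{\delta D},\qquad\mathbb E\|\Lambda_s-I\|_F^2\lesssim\tau\delta D.$$

The proof is in appendix B.

### 2.5 Bounds on Error and Sparsity

One round achieves the following.

**Lemma 4.** *Assume (2.2). For every $r\in E$ one can find, in expected polynomial time, a linear combination of at most $\omega D$ of the $\psi_j$ that is within $\tau^{-A}\|r\|$ of $r$. Here*
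$$\omega=(A+3)\frac{\log\tau}\tau.$$

The proof is in appendix C. We now repeat the rounds.

**Lemma 5.** *Let $0<\eta\le1$, and let a tight frame in $\mathbb R^n$ be $(L,\theta)$-diffuse with $\theta\le\delta^6\eta^5$. Then every signal can be approximated, in expected polynomial time, by at most $(1-\eta)n$ atoms with relative error at most*
$$\tau^A\exp\Big(-(1-\omega)\frac A{A+3}\,\tau\log\frac1\eta\Big).$$

*Proof.* Let $V$ be the span of the atoms chosen so far. Apply Lemma 4 with $E=V^\perp$ and $r=P_E\mathbf x$, and add the selected atoms to $V$. This multiplies $\operatorname{dist}(\mathbf x,V)$ by at most $\tau^{-A}$ and multiplies $\dim E$ by at least $1-\omega$.

Perform $R$ rounds, where $R$ is the largest integer with $(1-\omega)^R\ge\eta$. Then $\dim E\ge\eta n$ throughout, so (2.2) always holds. At the end, select a basis of $V$ from the chosen atoms and project $\mathbf x$ onto $V$. The relative error is at most $\tau^{-AR}$, and
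$$R\ge\frac{1-\omega}\omega\log\frac1\eta-1.\qquad\square$$

*Proof of Theorem 1.* Take $\gamma=\beta/20$, $A=3/\gamma$ and $\tau=(1-8\gamma)\log\kappa$. Then $L\le\kappa^{1-\gamma}$. Put $\zeta=\mu+1/\kappa$. By Lemma 1, the frame is $(L,8\zeta^\gamma)$-diffuse.

With $c=\gamma/10$ we have $\eta^5\ge\zeta^{\gamma/2}$. Choose $C\ge A$ large, and then $\kappa_0$ large, so that $8\zeta^{\gamma/2}\le\tau^{-12A-36}=\delta^6$ and $\omega\le\gamma$. Lemma 5 applies, and
$$(1-\omega)\frac A{A+3}\tau\ge(1-10\gamma)\log\kappa\ge(1-\beta)\log\kappa.\qquad\square$$

The output can be used to initialise the $M$-sparse iteration of [1], after scaling $\Phi$ to have norm below one. That iteration does not increase the error, so all its iterates then satisfy (2.1).

## 3. An algorithm for dictionaries of small redundancy

### 3.1 Digest: Projection Followed by Pursuit

Theorem 1 says nothing about a union of two bases. Suppose, however, that we commit to $N-n$ atoms in advance and project them out. The remaining atoms form a tight frame in dimension $n$, and this frame is highly redundant if $n\ll N$. We show that the committed atoms can be chosen so that it is also diffuse. The pursuit of section 2 then applies.

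**Theorem 2.** *There are absolute constants $c,\eta_0>0$ with the following property. Let $\Phi$ be an equal norm tight frame in $\mathbb R^N$ with $\kappa\ge3/2$, and let $\mu^c\le\eta\le\eta_0$. Then for every $\mathbf x\in\mathbb R^N$ there is a vector $\mathbf y$ with $\|\mathbf y\|_0\le(1-\eta)N$ and*
$$\|\mathbf x-\Phi\mathbf y\|\le\exp\big(-c\log^2(1/\eta)\big)\|\mathbf x\|.$$
*A randomised algorithm finds such a vector in expected time polynomial in $K$.*

In a single orthonormal basis the worst-case relative error is $\sqrt\eta$. A second, incoherent basis therefore makes the error fall faster than every power of $\eta$, in the stated range. If $\mu\le N^{-b}$ and $N$ is large, the choice $\eta=N^{-bc}$ gives the error $\exp(-c^3b^2\log^2N)$.

### 3.2 Projecting Out Atoms

Let $P$ be the Gram matrix of a tight frame with $m$ atoms in dimension $D$, and put $p=D/m$. Suppose that $P_{ii}>0$. Projecting out atom $i$ leaves a tight frame of $m-1$ atoms in dimension $D-1$, with Gram matrix
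$$P^{(i)}_{jl}=P_{jl}-P_{ji}P_{il}/P_{ii}\qquad(j,l\ne i).$$

We measure the defect of the frame by a potential that allows for a set $Z$ of exceptional atoms:
$$U(P,Z)=\sum_{\substack{j,l\notin Z\\ j\ne l}}P_{jl}^4+p\sum_{j\notin Z}(P_{jj}-p)^2+\frac{p^2}{10}\sum_{j\in Z}(p+P_{jj})+p^2. \tag{3.1}$$
The value of $p$ is always the one belonging to the matrix in the argument. We call $Z$ *saturated* if adding one more index to it cannot decrease $U$. Any set can be enlarged to a saturated one in polynomial time without increasing $U$.

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Suppose that $Z$ is saturated and $U=U(P,Z)\le p^2D/20$. Then some $i\notin Z$ has $P_{ii}>0$ and*
$$U(P^{(i)},Z)\le(1+C_0/D)\,U. \tag{3.2}$$
*Moreover, with zero atoms omitted,*
$$\sum_{j,l}\frac{P_{jl}^4}{P_{jj}P_{ll}}\le\frac{24U}{p^2}+2pD. \tag{3.3}$$

The proof is in appendix D.

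### 3.3 Bounds on Error and Sparsity

Put $C_1=C_0+4$. We prove a version of Theorem 2 that does not require equal norms.

**Lemma 7.** *There are absolute constants $c_1,\eta_1>0$ with the following property. Let $0<\eta\le\eta_1$. Let $P$ be the Gram matrix of a tight frame with $K\ge4N/3$ atoms in $\mathbb R^N$, and suppose that*
$$U(P,\emptyset)\le\eta^{C_1}(N/K)^2N. \tag{3.4}$$
*Then every signal can be approximated, in expected polynomial time, by at most $(1-\eta)N$ atoms with relative error at most $\exp(-c_1\log^2(1/\eta))$.*

*Proof.* Put $\varrho=\eta^{1/9}$ and $n=\lceil\varrho^8N\rceil$. The last term of (3.1) and assumption (3.4) give $N\ge\eta^{-C_1}$. Hence $n\le2\varrho^8N$.

Alternately saturate $Z$ and project out an atom satisfying (3.2), until the dimension is $n$. At an intermediate dimension $D$ we have
$$D/K\le p=\frac D{K-N+D}\le3D/N.$$
By then the potential has grown by a factor of at most $(N/D)^{C_0}$. Consequently,
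$$\frac U{p^2D}\le\eta^{C_1}(N/D)^{C_0+3}\le\eta.$$
For $\eta_1\le1/20$, this shows by induction that Lemma 6 applies at every step.

In dimension $n$, the sum in (3.3) is at most $(24\eta+12\varrho^8)n\le36\varrho^8n$. Take $L=1/\varrho$ and bound each weight in (1.2) by $2L$. This shows that the projected frame is $(L,144\varrho^6)$-diffuse.

Apply Lemma 5 to the projected frame and the projected signal, with $\varrho$ in place of $\eta$ and with
$$\gamma=1/20,\qquad A=3,\qquad\tau=\log(1/\varrho)/(1+7\gamma).$$
Its hypothesis reads $144\varrho^6\le\tau^{-72}\varrho^5$, which holds for small $\eta_1$. Together with the committed atoms, we use at most $N-\varrho n\le(1-\eta)N$ atoms. The relative error is at most $\tau^3\varrho^{(1-\omega)\tau/2}$, which has the required form. □

*Proof of Theorem 2.* Let $p=N/K$. We have $P_{jj}=p$, and $P_{jl}^2\le\mu^2p^2$ for $j\ne l$. Also $\sum_{j,l}P_{jl}^2=N$. By (1.1), $\mu^2N\ge1/3$, so
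$$U(P,\emptyset)\le\mu^2p^2N+p^2\le4\mu^2p^2N.$$
If $c\le\min(c_1,2/(C_1+1))$, then $\mu^2\le\eta^{C_1+1}$. Thus (3.4) holds for small $\eta_0$, and Lemma 7 applies. □

### 3.4 Nearly Dependent Atoms and the Speed of Convergence

Once iterative hard thresholding has settled on a support $\Gamma$, its convergence factor is $\|I-\Phi_\Gamma^T\Phi_\Gamma\|=1-\sigma_{\min}(\Phi_\Gamma)^2$ [1]. One might hope that a well designed incoherent frame keeps $\sigma_{\min}(\Phi_\Gamma)$ above a negative power of $N$ for all $|\Gamma|\le N$. For equal norm tight frames of polynomially small coherence, this is impossible.

**Theorem 3.** *After decreasing the absolute constants $c$ and $\eta_0$, the following holds under the assumptions of Theorem 2. There is a set $\Gamma$ of at most $(1-\eta)N+1$ atoms with*
$$\sigma_{\min}(\Phi_\Gamma)\le\exp\big(-c\log^2(1/\eta)\big)\|\phi_1\|,$$
*and it can be found in expected polynomial time. In particular, if $b>0$ is fixed, $\mu\le N^{-b}$ and $N$ is large, then some set of fewer than $N$ atoms has least singular value at most $\exp(-c^3b^2\log^2N)\|\phi_1\|$.*

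*Proof.* We approximate $\phi_1$ by the other atoms. Let $\Phi'$ consist of these atoms, and put $p=N/K\le2/3$ and $W=(I-\phi_1\phi_1^T)^{-1/2}$. Then $I\preceq W\preceq\sqrt3\,I$. The frame $W\Phi'$ is tight, with Gram matrix
$$P'_{jl}=P_{jl}+P_{j1}P_{1l}/(1-p).$$
We have $\sum_{j\ne1}P_{j1}^4\le p^3$ and $N/(K-1)-p=p/(K-1)$. Substitution in (3.1) gives
$$U(P',\emptyset)=O(\mu^2p^2N+p^2)=O(\mu^2p^2N),$$
with absolute constants.

For small $\eta_0$, (1.1) forces $N$ to be large, so $K-1\ge4N/3$. As in the proof of Theorem 2, Lemma 7 applies to $W\Phi'$. Applied to the signal $W\phi_1$, it gives $\mathbf y$ with $\|\mathbf y\|_0\le(1-\eta)N$ and
$$\|\phi_1-\Phi'\mathbf y\|\le\sqrt3\exp\big(-c_1\log^2(1/\eta)\big)\|\phi_1\|.$$
The vector $(1,-\mathbf y)$ has norm at least one, which proves the first claim. For the second, take $\eta=N^{-bc}$. By (1.1) we have $b\le1/2$, so $\eta N>1$. □

Balan and Wang [15] conjectured that every frame of $2N-1$ vectors in $\mathbb R^N$ has a square sub-matrix whose least singular value is exponentially small relative to the largest atom. Shmalo [16] determined the exponential rate for Gaussian matrices. Theorem 3 does not prove the conjecture. It gives superpolynomial decay for every member of a deterministic class, which includes all real equiangular tight frames with $\kappa\ge3/2$.

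## 4. Limits and Examples

### 4.1 Comparison with the Best Dictionary

The following volume bound is of the kind found in [7], [8], [9].

**Lemma 8.** *Let $\Phi$ be any dictionary of $\kappa N$ atoms in $\mathbb R^N$, with $\kappa\ge1$, and let $1\le M<N$. The fraction of unit vectors within distance $\epsilon$ of a combination of at most $M$ atoms is at most $e^{2N}\kappa^M\epsilon^{N-M}$.*

*Proof.* For a fixed subspace of dimension $M$, the fraction is at most $(e\epsilon^2/\eta)^{\eta N/2}$ by [17, Lemma 2.2]. This is at most $e^{N/2}\epsilon^{N-M}$. There are at most $(eK/M)^M\le e^N\kappa^M$ supports. □

**Theorem 4.** *For every $t>0$ and every sufficiently small $\epsilon_0>0$, there are constants $C$ and $\kappa_0$ with the following property. Let $\Phi$ be an equal norm tight frame in $\mathbb R^N$ with $\kappa\ge\kappa_0$ and $\mu\le(\log\kappa)^{-C}$. Put $M=\lfloor(1-e^{-t}+\epsilon_0)N\rfloor$.*

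1. *The algorithm of Theorem 1 approximates every signal to relative error $\kappa^{-t}$ with at most $M$ atoms.*
2. *In any dictionary of the same size, at most a fraction $e^{-N}$ of the unit vectors can be approximated to this error with $M/1.3$ or fewer atoms.*

*Proof.* By (1.1), $N$ is large when $\kappa_0$ is large. Hence $\log(1/\eta)$ exceeds $t$ by a fixed positive amount. The first claim follows from Theorem 1 with a small $\beta$.

For the second claim, consider $g(t)=(1+t)(1-e^{-t})/t$. It tends to $1$ as $t\to0$ and as $t\to\infty$. Its only critical point solves $e^t=1+t+t^2$ and exceeds $1.79$. At that point,
$$g(t)=1+\frac t{1+t+t^2}<1.299.$$
For small $\epsilon_0$ we therefore have $M/1.3\le(t/(1+t)-\epsilon_0)N$. Lemma 8 bounds the fraction in question by $e^{2N}\kappa^{-\epsilon_0(1+t)N}$, which is at most $e^{-N}$ for large $\kappa$. □

The ratio $g(t)$ tends to one for small $t$ and for large $t$. In both limits, sufficiently redundant and incoherent equal norm tight frames are asymptotically optimal in the number of atoms.

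### 4.2 The Coherence Condition

The condition on $\mu$ in Theorem 1 cannot be replaced by $\mu\le(\log\kappa)^{-b}$ with $0<b<1$.

Let $q$ be a large prime, and let $h$ be a power of two with $(\log q)^b\le h<2(\log q)^b$. Index $N=hq$ coordinates by $\{0,\dots,h-1\}\times\mathbb F_q$. For each slope in $\mathbb F_q$, the $q$ lines of that slope partition the coordinates into sets of size $h$. Placing a Walsh basis on each line gives an orthonormal basis of $\mathbb R^N$.

After scaling, the union of these bases is an equal norm tight frame with $\kappa=q$. Lines of different slopes share at most one point, so $\mu\le1/h$.

Any $M=\lfloor N/(2h)\rfloor$ atoms together vanish on at least half of the coordinates. The constant signal therefore has relative error at least $1/\sqrt2$. Yet $\log(1/\eta)\log\kappa$ is of order $(\log q)^{1-b}$, so the factor in (2.1) tends to zero.

### 4.3 Explicit Dictionaries

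- When $N$ is a power of four, the Kerdock construction gives $N/2+1$ real mutually unbiased bases [18]. For large $N$, Theorem 1 approximates every signal by $N/2$ of these atoms with relative error at most $N^{-0.69}$. The standard Matching Pursuit bound for this number of atoms is about $e^{-1/4}$.
- Spikes together with a Walsh basis, or with a discrete cosine basis, have $\kappa=2$ and $\mu\le\sqrt{2/N}$. Theorem 2 approximates every signal by at most $N-N^{1-c'}$ atoms with relative error at most $N^{-c'\log N}$. Here $c'>0$ is absolute and $N$ is large.

## 5. Conclusion

We have shown that sufficiently incoherent equal norm tight frames turn redundancy into accuracy for every signal, at sparsity levels proportional to the dimension. For large redundancy, a polynomial time algorithm uses at most 30 percent more atoms than most signals would need with the best dictionary and exhaustive search. For redundancy as low as $3/2$, the error falls superpolynomially as the number of atoms approaches the dimension, within a range set by the coherence. The same mechanism forces nearly dependent sets of atoms to exist.

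Several questions remain. Our constants are large, and our steps are much more expensive than Matching Pursuit steps. We have not shown that Orthogonal Matching Pursuit, or the stepwise thresholding strategy of [1], achieves the same bounds. Nor do we know whether the optimal error in every such frame reaches the volume exponent $(1-\eta)/\eta$ in place of $\log(1/\eta)$.

## A. Proof of Lemma 2

We have $I-T(\pi)=\sum_{j\notin J}\psi_j\psi_j^T$. This operator lies between $0$ and $I$, and its trace is at most $\delta D$ by (2.3). Hence $\|T(\pi)-I\|_F^2\le\delta D$.

Take all weights equal to one in (1.2). The Cauchy-Schwarz inequality gives
$$n=\sum_{i,j}\langle\phi_i,\phi_j\rangle^2\le(\theta n)^{1/2}\,n.$$
Together with (2.2), this yields
$$1\le\theta n\le\delta^2D/B^4. \tag{A.1}$$
In particular, $D\ge\delta^{-2}$.

Let $\nu$ be admissible. Then
$$\big||\nu|-D\big|\le\sqrt D\,\|T(\nu)-I\|_F\le(1/4+\sqrt\delta)D\le D/2.$$
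Put $w_j=(\nu_{(+,j)}+\nu_{(-,j)})/\|\psi_j\|^2$ for $j\in J$, and $w_j=0$ otherwise. Then $w_j\le2L$ and $S(\nu)=\sum_jw_j\phi_j\phi_j^T$. Since $\|S(\pi)\|_F\le\sqrt n$, we have $\|S(\nu)\|_F\le2\sqrt n$. Definition 3, the definition of $J$ and (A.1) give
$$\Big\|\sum_\alpha\nu_\alpha v_\alpha^{\otimes4}\Big\|^2=\sum_{i,j\in J}w_iw_j\frac{\langle\phi_i,\phi_j\rangle^4}{\|\psi_i\|^2\|\psi_j\|^2}\le B^2\theta n\le\frac{\delta^2D}{B^2}. \tag{A.2}$$
Here the tensor norm is Euclidean.

By the Cauchy-Schwarz inequality, the left side of (2.4) is at most
$$\frac{\delta\sqrt D}B\,\|S(\nu)\|_F\le\frac{2\delta\sqrt{nD}}B\le2\delta D.$$
The left side of (2.5) equals
$$\Big\langle\sum_\alpha\nu_\alpha v_\alpha^{\otimes4},\ (P_E\Pi P_E)^{\otimes4}\sum_\alpha\nu'_\alpha v_\alpha^{\otimes4}\Big\rangle.$$
The operator in the middle has norm at most one, so (A.2) proves (2.5). □

## B. Proof of Lemma 3

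The terms $c_q\xi_q$ in (2.10) are martingale differences. By (2.8) and (2.9),
$$\mathbb E\|z_s\|^2\le D+D\sigma^2/(1-\lambda^2)\le4\tau D.$$

Fix $s$ and consider $\nu_0,\dots,\nu_s$. The weights $\nu_q$ depend only on $\alpha_0,\dots,\alpha_{q-1}$, and they form a martingale. We repeatedly use $\sum_qc_q^2\le D/\tau$. A sum marked "act" runs over the indices active at time $q$.

**Step 1: clipping has little effect.** Suppose that $\nu_q$ is admissible. We have $|t-[t]|\le\gamma^{-3}t^4$. Centring a random variable increases its fourth moment by a factor of at most 16. Apply (2.5) to $\nu_q$, $\bar\nu^q$ and $\Pi_q$, and use $|\bar\nu^q|\ge D/2$. This gives
$$\mathbb E_qY_q\le16\gamma^{-3}(a/\lambda)^4\,\frac2D\,\frac{\delta^2D}{B^2}\lesssim\frac\delta{B^2},$$
because $\tau^4\delta\le1$. Both $\chi_qY_q^2$ and $1-\chi_q$ are at most $Y_q$. Hence
$$\mathbb E_q(\chi_qY_q^2)+\mathbb E_q(1-\chi_q)\lesssim\delta/B^2. \tag{B.1}$$

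**Step 2: the second moments change little.** Summing over signs shows that $S(\nu_0)=S(\pi)$. If $\nu_q$ is admissible, then
$$S(\nu_{q+1})-S(\nu_q)=c_q(X-\mathbb E_qX),\qquad X=\chi_q\sum_{\rm act}\nu_{q,\alpha}[t_\alpha]v_\alpha v_\alpha^T.$$
Otherwise the increment is zero. Since $\xi_q\in E$, we have $t_\alpha=\langle v_\alpha,\xi_q\rangle$. Therefore
$$\|X\|_F\le\Big\|\sum_{\rm act}\nu_{q,\alpha}\langle v_\alpha,\xi_q\rangle v_\alpha v_\alpha^T\Big\|_F+B\chi_qY_q.$$
The matrix in the first term is linear in $\xi_q$. By (2.8) and (2.4), its conditional mean square norm is at most
$$\sigma^2\Big\|\sum_{\rm act}\nu_{q,\alpha}v_\alpha^{\otimes3}\Big\|^2\le2\sigma^2\delta D\lesssim\tau^2\delta.$$
The second term is controlled by (B.1). Summing the orthogonal martingale increments gives, for every $q\le s$,
$$\mathbb E\|S(\nu_q)-S(\pi)\|_F^2\lesssim\tau\delta D.$$
Lemma 2 and Markov's inequality now yield
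$$\mathbb E\|T(\nu_q)-I\|_F^2\lesssim\tau\delta D,\qquad\mathbb P(\nu_q\text{ is not admissible})\lesssim\tau\delta. \tag{B.2}$$

**Step 3: little weight becomes inactive.** For $|h|\le2\gamma$, Taylor's theorem gives
$$(1+h)^{1+\gamma}\le1+(1+\gamma)h+\frac{\gamma(1+\gamma)}{2(1-2\gamma)}h^2.$$
In (2.11) we have $\mathbb E_qh_\alpha=0$ and $\mathbb E_qh_\alpha^2\le\mathbb E_qt_\alpha^2\le\sigma^2$. Put $W_{q,\alpha}=\nu_{q,\alpha}/\pi_\alpha$, so that $W_{0,\alpha}\le2$. By (2.9) and $\gamma\le1/20$,
$$\mathbb EW_{q,\alpha}^{1+\gamma}\le4\exp\Big(\frac{\gamma(1+\gamma)(1+2\gamma)}{1-2\gamma}\,\tau\Big)\le4e^{\gamma(1+6\gamma)\tau}.$$
Let $F_q$ be the total weight of the indices with $W_{q,\alpha}>L$. Since $|\pi|\le D$ and $\tau$ is large,
$$\mathbb EF_q\le4DL^{-\gamma}e^{\gamma(1+6\gamma)\tau}=4De^{-\gamma^2\tau}\le\delta D.$$

Split $T(\nu_q)=T_q^{\rm act}+T_q^{\rm in}$ into its active and inactive parts. Both are positive semidefinite, so
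$$\|T_q^{\rm in}\|_F^2\le\operatorname{tr}\big(T_q^{\rm in}T(\nu_q)\big)\le F_q+\|T_q^{\rm in}\|_F\|T(\nu_q)-I\|_F.$$
Thus $\|T_q^{\rm in}\|_F^2\le2F_q+\|T(\nu_q)-I\|_F^2$. With (B.2), this gives
$$\mathbb E\|T_q^{\rm act}-I\|_F^2\lesssim\tau\delta D. \tag{B.3}$$

**Step 4: the mean follows the residual.** Initially,
$$b(\nu_0)-\lambda^sz_0=-\lambda^s\sum_{j\notin J}\langle\psi_j,z_0\rangle\psi_j.$$
By tightness, (2.6) and (2.3), its squared norm is at most $\sum_{j\notin J}\langle\psi_j,z_0\rangle^2\le\delta D$. Furthermore,
$$b(\nu_s)-z_s=b(\nu_0)-\lambda^sz_0+\sum_{q<s}c_q(e_q-\mathbb E_qe_q).$$
Here $e_q=-\xi_q$ if $\nu_q$ is not admissible. Otherwise,
$$e_q=\chi_q\sum_{\rm act}\nu_{q,\alpha}[t_\alpha]u_\alpha-\xi_q,$$
and then
$$\|e_q\|\le\|(T_q^{\rm act}-I)\xi_q\|+\chi_qY_q+(1-\chi_q)\|\xi_q\|.$$
Equations (2.8), (2.9) and (B.1) to (B.3) give $\mathbb E\|e_q\|^2\lesssim\tau^3\delta$. Consequently,
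$$\mathbb E\|b(\nu_s)-z_s\|^2\lesssim\tau^2\delta D. \tag{B.4}$$

**Step 5: normalisation.** Every admissible $\nu$ satisfies
$$\Big|\frac D{|\nu|}-1\Big|\le\frac{2\|T(\nu)-I\|_F}{\sqrt D}.$$
It follows that $\|\Lambda_s-I\|_F\le4\|T(\bar\nu^s)-I\|_F$. With (B.2) and Lemma 2, this proves the third claim.

If $\nu_s$ is admissible, then
$$\|Dm_s-z_s\|\le2\|b(\nu_s)-z_s\|+\frac2{\sqrt D}\|T(\nu_s)-I\|_F\|z_s\|.$$
If it is not, then $m_s=0$ and the left side equals $\|z_s\|$. The Cauchy-Schwarz inequality, (B.2), (B.4) and the bound on $\mathbb E\|z_s\|^2$ prove the second claim. □

## C. Proof of Lemma 4

Assume that $\|r\|=1$. Run Matching Pursuit with the normalised non-zero $\psi_j$ for as long as some correlation exceeds $\sqrt{\tau/D}$ in absolute value. Each step reduces the squared norm by more than $\tau/D$, so there are at most $D/\tau$ steps. If $r'$ is the resulting residual, then $z_0=\sqrt{D/\tau}\,r'$ satisfies (2.6).

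Now run the iteration of subsection 2.3. Since $\lambda^2=1-a/D$, equation (2.7) gives
$$\lambda z_{s+1}=z_s-au_{\alpha_s}+\frac aD(Dm_s-z_s)+a(I-\Pi_s)(u_{\alpha_s}-m_s).$$
Multiply by $\lambda^s$ and sum over $s<k$. This yields
$$\begin{aligned}\Big\|z_0-a\sum_{s<k}\lambda^su_{\alpha_s}\Big\|\le{}&\lambda^k\|z_k\|+\frac aD\sum_{s<k}\lambda^s\|Dm_s-z_s\|\\&+a\Big\|\sum_{s<k}\lambda^s(I-\Pi_s)(u_{\alpha_s}-m_s)\Big\|.\end{aligned} \tag{C.1}$$

By Lemma 3, the first term on the right has expectation at most $2\lambda^k\sqrt{\tau D}$. Since $(a/D)\sum_s\lambda^s\le2$, the second has expectation $\lesssim\tau\sqrt{\delta D}$.

The third term contains a sum of martingale differences. For an eigenvalue $1+h\ge0$ of $\Lambda_s$,
$$(1+h)\Big(\frac{h^2}{\gamma^2+h^2}\Big)^2\le\frac{(1+|h|)h^2}{\gamma^2+h^2}\le\frac{2h^2}{\gamma^2}.$$
Hence
$$\mathbb E_s\|(I-\Pi_s)(u_{\alpha_s}-m_s)\|^2\le\frac1D\operatorname{tr}\big((I-\Pi_s)^2\Lambda_s\big)\le\frac2{\gamma^2D}\|\Lambda_s-I\|_F^2.$$
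By Lemma 3, the mean square of the third term is $\lesssim a^2\tau\delta/(1-\lambda^2)\lesssim\tau^2\delta D$.

Take $k=\lceil(A+2)D\log\tau/\tau\rceil$, so that $\lambda^k\le\tau^{-A-2}$. After multiplying (C.1) by $\sqrt{\tau/D}$, we find that the expected error in approximating $r$ is
$$\lesssim\tau\lambda^k+\tau^{3/2}\sqrt\delta\lesssim\tau^{-A-1}.$$
For large $\tau$, the error is therefore at most $\tau^{-A}$ with probability at least $1/2$. The error can be checked, so we repeat the attempt until it succeeds and keep only the successful one. It uses at most $D/\tau+k\le\omega D$ atoms. □

## D. Proof of Lemma 6

In this appendix all implied constants are absolute. Let $G$ be the complement of $Z$. For $j\in G$ put
$$H_j=P_{jj}-p,\qquad f_j=\sum_{l\in G\setminus\{j\}}P_{jl}^4.$$
We use $\sum_lP_{jl}^2=P_{jj}$ throughout.

**Consequences of saturation.** Saturation means that $2f_j+pH_j^2\le p^2(2p+H_j)/10$ for $j\in G$. This implies $-0.4\le H_j/p\le0.5$. Hence
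$$p/2\le P_{jj}\le3p/2,\qquad f_j\le p^3/8\qquad(j\in G). \tag{D.1}$$
From (3.1),
$$|Z|\le10U/p^3\le m/2,\qquad\sum_{j\in Z}P_{jj}\le10U/p^2. \tag{D.2}$$
Also $m\ge D\ge20$, because $U\ge p^2$.

We can now prove (3.3). Each of its terms is at most $P_{jl}^2$, so pairs meeting $Z$ contribute at most $20U/p^2$. Distinct pairs in $G$ contribute at most $4U/p^2$. Diagonal terms in $G$ contribute at most $3pD/2$.

For (3.2), it suffices to show that
$$\sum_{i\in G}\big(U(P^{(i)},Z)-U\big)\lesssim U/p, \tag{D.3}$$
because $|G|\ge m/2$ and $pm=D$.

After a projection, $p$ becomes $p'=p-(1-p)/(m-1)\le p$, and no diagonal entry increases. So the last two terms of (3.1) do not increase. In the second term we may bound the prefactor $p'$ by $p$.

**The average update.** Put $x_{jl}^i=P_{ji}P_{il}/P_{ii}$ for $i\in G$. Let $\epsilon_i=p/P_{ii}-1$ on $G$, and $\epsilon_i=-1$ on $Z$. Since $P^2=P$,
$$\sum_{i\in G}x_{jl}^i=\frac{P_{jl}+R_{jl}}p,\qquad R_{jl}=\sum_i\epsilon_iP_{ji}P_{il}. \tag{D.4}$$
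With $r_j=\sum_i|\epsilon_i|P_{ji}^2$, we have $|R_{jl}|\le(r_j+r_l)/2$. The Cauchy-Schwarz inequality gives $r_j^2\le P_{jj}\sum_i\epsilon_i^2P_{ji}^2$. Therefore
$$\sum_{j\in G}r_j^2\le\frac{3p}2\sum_i\epsilon_i^2P_{ii}\le\frac{3p}2\Big(\frac2p\sum_{i\in G}H_i^2+\sum_{i\in Z}P_{ii}\Big)\le\frac{15U}p. \tag{D.5}$$

**The first term of (3.1).** Here $j\ne l$ range over $G$. If $i\in\{j,l\}$, then $P_{jl}-x_{jl}^i=0$, so these pairs may be kept in the sum. We use
$$(P_{jl}-x)^4-P_{jl}^4\le-4P_{jl}^3x+8P_{jl}^2x^2+3x^4.$$
By (D.4) and (D.5), the linear terms sum to at most
$$\frac4p\sum_{j\ne l}|P_{jl}|^3r_j\le\frac4p\,U^{1/2}\Big(\sum_{j\in G}P_{jj}r_j^2\Big)^{1/2}\lesssim\frac Up.$$
The remaining terms with $i\in\{j,l\}$ sum to at most $22U$.

For distinct $i,j,l\in G$, (D.1) gives
$$P_{jl}^2(x_{jl}^i)^2\le\frac2{p^2}\big(P_{jl}^4+P_{ji}^4\big)P_{il}^2.$$
The sum of the right side is at most $6U/p$. Over the same triples,
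$$\sum(x_{jl}^i)^4\le\frac{16}{p^4}\sum_{i\in G}f_i^2\le\frac{2U}p.$$

**The second term of (3.1).** The term with $j=i$ disappears. For $j\ne i$, the deviation $H_j$ becomes $H_j+\Delta_{ji}$, where
$$\Delta_{ji}=\frac{1-p}{m-1}-x_{jj}^i.$$
Using (D.4) and $x_{jj}^j=P_{jj}$, we find
$$\sum_{i\in G\setminus\{j\}}\Delta_{ji}=-\frac{(1-p)|Z|}{m-1}-\frac{(1-p)H_j}p-\frac{R_{jj}}p.$$
The middle term makes a non-positive contribution after multiplication by $H_j$. By (D.2) and (D.5),
$$2p\sum_{j\in G}H_j\sum_{i\in G\setminus\{j\}}\Delta_{ji}\le\sum_{j\in G}H_j^2+\sum_{j\in G}\Big(r_j+\frac{2p|Z|}m\Big)^2\lesssim\frac Up.$$
Finally,
$$p\sum_{\substack{i,j\in G\\ i\ne j}}\Delta_{ji}^2\le8p+\frac{8U}p\le\frac{16U}p.$$
These estimates prove (D.3). □
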